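# Sharp Dimension Limits for Plug-In Bayesian Inference in Conditional Moment Models Without Outcome Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker (2026) conducts inference in conditional moment models by evaluating a minimum distance estimand at posterior draws of the conditional distribution of $W$ given $Z$. His Bernstein–von Mises theorem (BvM) requires contraction faster than $n^{-1/4}$. I determine how far this approach extends when the prior does not depend on the moment function and the BvM must hold uniformly. The moment function and conditional density are bounded, $s$-Hölder in $Z\in[0,1]^d$, and only measurable in $W$. Walker's estimand satisfies the BvM under some prior if and only if $d<2\min(s,1)$. A Kullback–Leibler estimand with a cellwise Dirichlet process prior satisfies it whenever $d<4\min(s,1)$. No smooth local estimand does better under any polynomially contracting posterior. The improvement rests on an identity: under the Bayesian bootstrap, the empirical likelihood score is unbiased to every polynomial order.

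## 1. Introduction

### 1.1 Overview

Consider a finite-dimensional parameter defined by $\mathbb E[g(W,Z,\gamma)\mid Z]=0$. Walker (2026) proposes to draw the conditional distribution $P$ from a nonparametric posterior and report the value $\gamma_n(P)$ that minimizes an efficiently weighted distance of the conditional moments to zero. One posterior serves every moment function, and no unconditional moments need to be selected. He proves a BvM with the Chamberlain (1987) variance, assuming among other things that the conditional moments contract at rate $o(n^{-1/4})$. His verification for Matérn priors requires more than $(d_w+d)/2$ derivatives jointly in $(w,z)$, where $d_w$ and $d$ are the dimensions of $W$ and $Z$.

Frequentist optimal instruments estimators need no smoothness in $w$. This paper asks what the Bayesian approach can achieve on the same terms. I consider bounded, strongly identified models in which $g$ and the conditional density are $s$-Hölder in $z$ and measurable in $w$. The prior may depend on $n$, $s$ and the design, but not on $g$. Write $\bar s=\min(s,1)$.

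| Estimand | A uniform BvM is attainable iff | For $s\ge1$ |
|---|---|---|
| Walker's iterated estimand, any prior | $d<2\bar s$ | $d=1$ |
| Best smooth local estimand, any polynomially contracting posterior | $d<4\bar s$ | $d\le3$ |

There are three contributions. The first shows that the $n^{-1/4}$ requirement can be removed by changing the distance. I replace the quadratic distance with the Kullback–Leibler (KL) distance to the moment restriction, and put independent Dirichlet processes on small cells of $Z$. The KL distance has constant Laplacian in the geometry of multinomial sampling. Consequently, the biases from sampling noise and posterior noise cancel to all orders. The BvM then holds for $d<4\bar s$, even with only $n^\varepsilon$ observations per cell. Under an interiority condition it also holds in misspecified models.

The second contribution is a converse for Walker's estimand. Uniform validity forces the $o(n^{-1/4})$ rate in a family of linear instrumental variables (IV) models, whatever the prior. It follows that no prior is uniformly valid with two continuous conditioning variables, however large $s$ is.

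The third is a converse for all smooth local estimands, a class that includes the iterated, continuously updated and KL estimands. When $d\geq 2\bar s$, root-$n$ consistency and contraction at rate $o(n^{-\kappa})$, $\kappa>0$, are compatible only if
$$\kappa\le \frac12-\frac{d}{8\bar s}.$$
This exponent is sharp. In this range, valid inference requires the posterior to contract slowly.

### 1.2 Literature

The closest work is Walker (2026), whose proof builds on Castillo and Rousseau (2015). My lower bounds do not contradict his theorem, which is pointwise and is verified under smoothness in $w$. Chamberlain and Imbens (1995, 2003) apply Dirichlet priors and the Rubin (1981) bootstrap to moment conditions. As Walker notes, their conditional analysis needs $Z$ to have small support. My prior is the natural cellwise version of theirs. Li, Kankanala and Ročková (2026) push a Dirichlet process posterior for the sampling distribution through an exponential tilting projection. Chib, Shin and Simoni (2022) and Donald, Imbens and Newey (2003) obtain efficiency from growing sets of unconditional moments, an approach that my lower bounds do not cover.

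A second literature concerns empirical likelihood. The KL estimand is a population version of the criterion of Kitamura, Tripathi and Ahn (2004). Newey and Smith (2004) show that the leading bias of empirical likelihood does not grow with the number of moments. Theorem 1 obtains cancellation to all orders after Bayesian bootstrapping, which to my knowledge is new. The recursion in its proof is a form of the coalescent duality behind the Fleming–Viot transition function of Ethier and Griffiths (1993). Grassberger's (2003) entropy estimator exhibits a related cancellation. Yiu et al. (2025) reduce bias by correcting posterior draws with the data, whereas the KL estimand is a fixed function of the draw and the design.

A third literature studies the limits of plug-in methods (Bickel and Ritov, 2003; Ritov et al., 2014). The gap between smoothness $d/2$ for plug-in methods and $d/4$ for optimal estimators is familiar for quadratic functionals (Robins et al., 2009; Castillo and Nickl, 2013). Lemma 4 below is a standard hypercube argument (Tsybakov, 2009). The bias $n^{-2/d}$ and the boundary at $d=4$ occur for matching estimators (Abadie and Imbens, 2006; Jin, 2026), where local polynomial weights remove them (Holzmann and Meister, 2024). Lemma 5 shows that this remedy is unavailable here. Against moment functions that are rough in $w$, every posterior draw acts as a smoother with nonnegative weights.

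### 1.3 Outline

Section 2 gives the framework, Section 3 the BvM, and Section 4 the lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2. Bayesian Inference Framework

### 2.1 Models

Let $\mathcal W=[0,1]^{d_w}$, and let $\Gamma$ be the closed unit ball of $\mathbb R^{d_\gamma}$. The function $g$ takes values in $\mathbb R^{d_g}$. For a conditional distribution $P=(P_z)$, put
$$m(z,\gamma)=\int g(w,z,\gamma)\,P_z(dw),\qquad \Sigma(z,\gamma)=\int gg^\top dP_z,\qquad M=\partial m/\partial\gamma^\top .$$
A subscript $0$ denotes the truth. Write $\|f\|_n^2=n^{-1}\sum_i|f(z_i)|^2$. Fix $s>0$ and $L\ge2$.

**Assumption 1.** The $(W_i,Z_i)$ are i.i.d. The density of $Z$ on $[0,1]^d$ lies in $[1/L,L]$. The conditional law has a Lebesgue density with $\|p_0(w\mid\cdot)\|_{C^s}\le L$ for every $w$.

**Assumption 2.** The dimensions satisfy $d_g,d_\gamma\le L$. The function $g$ is measurable in $w$ and three times continuously differentiable in $\gamma$. For every $(w,\gamma)$, it and these derivatives have $C^s$ norm in $z$ at most $L$. Also $\Sigma_0(z,\gamma)\succeq I/L$ for all $(z,\gamma)$.

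**Assumption 3.** For some $|\gamma_0|\le1/2$, $m_0(\cdot,\gamma_0)=0$ and $\mathbb E|m_0(Z,\gamma)|^2\ge|\gamma-\gamma_0|^2/L$ on $\Gamma$.

Let $\mathcal C_s(L)$ be the set of pairs $(P_0,g)$ satisfying Assumptions 1–3. Evaluating at $\gamma_0$, define
$$V_0=\mathbb E[M_0^\top\Sigma_0^{-1}M_0],\qquad \chi=-V_0^{-1}M_0^\top\Sigma_0^{-1}g,\qquad \hat\gamma_n=\gamma_0+\frac1n\sum_i\chi(W_i,z_i).$$
Thus $V_0^{-1}$ is the efficiency bound and $\hat\gamma_n$ is an infeasible efficient estimator.

### 2.2 Estimands and Priors

Walker's *iterated estimand* is the limit of the iterates of
$$q_n(\tilde\gamma)=\arg\min_{\gamma\in\Gamma}\frac1n\sum_i m(z_i,\gamma)^\top\Sigma(z_i,\tilde\gamma)^{-1}m(z_i,\gamma).$$
The *KL estimand* minimizes $Q_n(\gamma)=n^{-1}\sum_i\rho(P_{z_i},z_i,\gamma)$ over $\Gamma$, where, for a law $P$ on $\mathcal W$,
$$\rho(P,z,\gamma)=\sup\Big\{\int\log(1+\lambda^\top g(w,z,\gamma))\,P(dw):\ \inf_w\,[1+\lambda^\top g(w,z,\gamma)]>0\Big\}.$$
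This is the dual form of the KL distance from $P$ to the laws under which $g$ has mean zero. It involves no tuning parameter and no conversion to unconditional moments. An undefined estimand is assigned to an isolated point at infinity.

Priors never depend on $g$. The symbols $o_P$ and $O_P$ refer to the joint law of the data and one posterior draw. They are uniform over $\mathcal C_s(L)$ for each $L$.

**Definition 1.** A prior sequence and an estimand are *valid on $\mathcal C_s$* if
$$d_{BL}\Big(\Pi\big(\sqrt n(\gamma_n-\hat\gamma_n)\in\cdot\mid\text{data}\big),\ \mathcal N(0,V_0^{-1})\Big)=o_P(1),\tag{1}$$
where $d_{BL}$ is the bounded Lipschitz metric. The posterior *contracts with exponent $\kappa>0$* if
$$\max_i|m(z_i,\gamma_0)|=o_P(1)\quad\text{and}\quad\|m(\cdot,\gamma_0)\|_n=o_P(n^{-\kappa}).$$

Walker's Assumption 10.3(a) corresponds to $\kappa=1/4$.

**Definition 2.** The *cell prior* with exponent $\theta\in(0,1/d)$ divides $[0,1]^d$ into congruent cubes $G$ of side $h\asymp n^{-\theta}$. It sets $P_z=P_G$ for $z\in G$. The $P_G$ are independent Dirichlet processes whose base measure is $1/n$ times the uniform law.

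I use the usual conjugate posterior. Up to negligible prior mass, a draw is a Bayesian bootstrap within each cell.

## 3. A Bernstein–von Mises Theorem Beyond $n^{-1/4}$

### 3.1 A Cancellation Identity

The following alternative to Assumption 3 allows misspecification.

**Assumption 4.** For each $(z,\gamma)$ there is $\lambda_0(z,\gamma)$ with $|\lambda_0|\le L$, $\inf_w(1+\lambda_0^\top g)\ge1/L$ and $\int g/(1+\lambda_0^\top g)\,dP_{0,z}=0$. For some $|\gamma_0|\le1/2$, the function $Q_0(\gamma)=\mathbb E\rho(P_{0,Z},Z,\gamma)$ satisfies $Q_0(\gamma)\ge Q_0(\gamma_0)+|\gamma-\gamma_0|^2/L$ on $\Gamma$.

Fix $z$, and let $\hat P_T=\sum_{j\le T}D_j\delta_{W_j}$. Here the $W_j$ are i.i.d. from $P_{0,z}$, and $D$ is independent of them and uniform on the simplex.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, together with Assumption 3 or 4. There are $c>0$ and events $\Omega_T$ such that, for $|\gamma-\gamma_0|\le c$ and every $k$, $\Pr(\Omega_T^c)=O(T^{-k})$ and*
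$$\mathbb E[\rho(\hat P_T,z,\gamma)1_{\Omega_T}]=\rho(P_{0,z},z,\gamma)+\frac{d_g}{T}+O(T^{-k}),$$
$$\mathbb E[\partial_\gamma\rho(\hat P_T,z,\gamma)1_{\Omega_T}]=\partial_\gamma\rho(P_{0,z},z,\gamma)+O(T^{-k}).$$
*The constants are uniform in $z$, $\gamma$ and the pair $(P_0,g)$.*

The score of the quadratic distance generally has bias of order $1/T$, which does not average out across cells. This is the source of the requirement $T\gg\sqrt n$. The KL score has no bias at any polynomial order.

### 3.2 Main Result

**Theorem 2.** *Let $d<4\bar s$, and use the cell prior with $1/(4\bar s)<\theta<1/d$.*

1. *The KL estimand is valid on $\mathcal C_s$. The posterior contracts with every exponent $\kappa<\min\{(1-\theta d)/2,\ \theta\bar s\}$.*
2. *If also $\theta<1/(2d)$, which is possible when $d<2\bar s$, the iterated estimand is valid on $\mathcal C_s$.*
3. *Replace Assumption 3 by Assumption 4. Let $\gamma_n^*$ be the KL estimand at $P_0$. Let $\phi(w,z)$ be the total $\gamma$-derivative of $\log(1+\lambda_0^\top g)$ at $\gamma_0$, centered given $z$, and put $\chi=-[\nabla^2Q_0(\gamma_0)]^{-1}\phi$. Then (1) holds uniformly for the KL estimand, with center $\gamma_n^*+n^{-1}\sum_i\chi(W_i,z_i)$ and variance $\mathbb E\chi\chi^\top$.*

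**Example 1.** Walker's gasoline demand application has two conditioning variables. For a bounded Lipschitz model with $d=2$, any $\theta\in(1/4,1/2)$ makes the KL estimand valid. For $d=3$, any $\theta\in(1/4,1/3)$ does.

**Remark 1 (Priors on Densities).** Unlike Walker's priors, the cell prior is not supported on densities. Suppose that $g$ and its $\gamma$-derivatives are also uniformly Lipschitz in $w$. Spread each $P_G$ uniformly within congruent bins of diameter at most $1/n$. This gives a Dirichlet histogram prior, whose posterior is the binned Dirichlet process posterior. Binning changes the seminorms in Appendix A by $O(1/n)$, so Theorem 2 holds for this prior too.

## 4. Lower Bounds

The results in this section hold for every prior that does not depend on $g$. The proofs use only that the posterior is a Markov kernel from the data to conditional distributions.

### 4.1 The Iterated Estimand

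**Theorem 3.** *If the iterated estimand is valid on $\mathcal C_s$ under some prior sequence, then $d=1$ and $s>1/2$.*

The proofs use the following linear IV models. Let $Z$ be uniform, and let $A\subset\mathcal W$ have volume in $[1/3,2/3]$. Let $|\mu(z)-1/2|\le\epsilon_0\le1/6$. Given $Z=z$, the outcome lies in $A$ with probability $\mu(z)$, and it is uniform within $A$ and within $A^c$. Set
$$g=U-\gamma\{a(z)+\tau U\},\qquad U=1_A(w)-\mu(z),\qquad a\ge\tfrac12,\quad\tau\in\{0,\tfrac12\}.\tag{2}$$
If $a$ and $\mu$ are bounded in $C^s$, these pairs lie in a common $\mathcal C_s(L)$ with $\gamma_0=0$. Changing $a$ or $\tau$ changes neither the data nor the posterior.

### 4.2 All Smooth Local Estimands

**Definition 3.** An estimand is *smooth and local* if there is a function $\psi$ with the following properties. It is infinitely differentiable near $(\frac12,\frac12)$, with $\psi(t,t)=0$ and $\partial_1\psi(\frac12,\frac12)\ne0$. In every model (2) with $\tau=0$,
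$$\sum_i a(z_i)\,\psi\big(P_{z_i}(A),\ \mu(z_i)+\gamma_na(z_i)\big)=0\tag{3}$$
whenever $\gamma_n$ is interior and all arguments of $\psi$ lie in a fixed neighborhood of $(\frac12,\frac12)$.

The definition restricts the estimand only in these binary models. Suppose an estimand minimizes a sum over $i$ of a fixed discrepancy of the conditional law of $g$. In these models the discrepancy is a function $\mathcal D(x,t)$ of $x=P_z(A)$ and $t=\mu+\gamma a$. If $\mathcal D$ is smooth and nonnegative, and vanishes nondegenerately at $x=t$, then (3) holds with $\psi=-\partial_t\mathcal D$. This covers the identity-weighted, continuously updated, KL and exponential tilting estimands. The iterated estimand has $\psi=(x-t)/\{x(1-t)^2+(1-x)t^2\}$.

**Theorem 4.** *Let $d\ge2\bar s$. Suppose that on $\mathcal C_s$ the posterior contracts with exponent $\kappa>0$ and a smooth local estimand satisfies $\gamma_n-\gamma_0=O_P(n^{-1/2})$. Then $\kappa\le\frac12-\frac d{8\bar s}$.*

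**Corollary 1.**

1. *Some prior makes the iterated estimand valid on $\mathcal C_s$ if and only if $d<2\bar s$.*
2. *Some smooth local estimand is valid on $\mathcal C_s$, under a posterior with a positive contraction exponent, if and only if $d<4\bar s$.*
3. *For $2\bar s\le d<4\bar s$, the supremum of the exponents attainable in part 2 is $\frac12-\frac d{8\bar s}$.*

**Remark 2 (The Role of Roughness in $w$).** For $s\le1$, the lower bounds need only one fixed set $A$. They therefore hold already for a binary outcome. Roughness in $w$ serves only to show that smoothness in $z$ beyond Lipschitz does not help.

## 5. Conclusion and Extensions

Without smoothness in the outcome, Walker's estimand accommodates one continuous conditioning variable uniformly. The KL estimand accommodates three, which is optimal among smooth local estimands under polynomial contraction.

Two questions remain. The first is the sharp threshold when $s>1$ and some smoothness in $w$ is available. The second concerns the comparison of nonnested models proposed by Walker. Theorem 1 shows that, in a homogeneous cell, the bias of the KL criterion depends on the model only through $d_g$ at every polynomial order. This suggests basing such comparisons on that criterion.

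## Appendix A. Proofs for Section 3

Constants $c,C>0$ are uniform over the class under consideration.

### A.1 Technical Lemmas

I first replace $\rho$ by a globally smooth function, using a pseudo-logarithm as in Owen (2001). Choose $\ell\in C^\infty(\mathbb R)$ with $-C\le\ell''\le-c$ and $\ell(u)=\log(1+u)$ on $[-1+1/(2L),2L^2]$. Choose a smooth cutoff $\vartheta(\Sigma)$ that equals one when $\Sigma\succeq I/(2L)$ and vanishes unless $\Sigma\succeq I/(3L)$. For a signed measure $\nu$ and a law $P$, put
$$F^\nu(\lambda,\gamma)=\int\ell(\lambda^\top g(w,z,\gamma))\,\nu(dw),\qquad r(P,z,\gamma)=\vartheta(\Sigma)\max_\lambda F^P(\lambda,\gamma).$$
Since $-F^P_{\lambda\lambda}\succeq c\Sigma$, the maximizer $\lambda_*$ is unique and bounded by a constant $R$ on the support of the cutoff. Define
$$\|\nu\|_z=\max_{|\alpha|\le3,\,|\beta|\le2}\ \sup_{|\lambda|\le R+1,\ \gamma\in\Gamma}|\partial_\lambda^\alpha\partial_\gamma^\beta F^\nu(\lambda,\gamma)|\le C\|\nu\|_{TV}.$$
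At $\lambda=0$, this seminorm controls $m$, $\Sigma$ and their first two $\gamma$-derivatives. Primes on functions of $P$ denote derivatives along differences of probability measures.

**Lemma 1.** *Fix $\gamma$, and let $f_z(P)$ be a coordinate of $r$, of $\partial_\gamma r$, or of $\vartheta(\Sigma)M^\top\Sigma^{-1}m$. Then $|f_z|\le C$ and*
$$|f_z'(P)[\nu]|\le C\|\nu\|_z,\qquad|f_z''(P)[\nu,\tilde\nu]|\le C\|\nu\|_z\|\tilde\nu\|_z,$$
$$|f_z'(P)[\nu]-f_{\tilde z}'(P)[\nu]|\le C|z-\tilde z|^{\bar s}\|\nu\|_{TV}.$$
*The Hessian $\partial^2_\gamma r$ is bounded, and Lipschitz in $(P,\gamma)$ for $\|\cdot\|_z+|\cdot|$. There is $c_0>0$ such that $\vartheta=1$ and $r=\rho$ when $\|P-P_{0,z}\|_z<c_0$ and $|\gamma-\gamma_0|<c_0$. Under Assumption 4, the restriction on $\gamma$ is unnecessary.*

*Proof.* On the support of the cutoff, $F_{\lambda\lambda}^{-1}$ is bounded. The implicit function theorem gives
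$$\lambda_*'[\nu]=-F_{\lambda\lambda}^{-1}F^\nu_\lambda,\qquad\partial_\gamma\lambda_*=-F_{\lambda\lambda}^{-1}F_{\lambda\gamma},\qquad\partial_\gamma\max F=F_\gamma,$$
evaluated at $\lambda_*$. Each derivative in the statement is therefore a polynomial in $F_{\lambda\lambda}^{-1}$, $\Sigma^{-1}$, derivatives of $\vartheta$, and derivatives of $F^P,F^\nu,F^{\tilde\nu}$ at $\lambda_*$ or $0$. It is linear in each direction. Changing $z$ to $\tilde z$ changes every integrand by at most $C|z-\tilde z|^{\bar s}$, and linear interpolation of $F$ preserves $-F_{\lambda\lambda}\succeq c\Sigma$. The bounds follow.

At $P_{0,z}$, the maximizer is $0$ at $\gamma_0$ under Assumption 3, and it is $\lambda_0$ under Assumption 4. Nearby, $\lambda_*^\top g$ stays strictly inside the interval where $\ell=\log(1+\cdot)$. So $\lambda_*$ is a stationary point of the concave problem defining $\rho$, and $r=\rho$. ∎

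**Lemma 2.** *Let $W_j\sim P_j$, $j\le T$, be independent, and let $\hat P=\sum_j D_j\delta_{W_j}$. For every $q\geq2$,*
$$\mathbb E\Big\|\hat P-\sum_jD_jP_j\Big\|_z^q\le C_qT^{-q/2}.$$

*Proof.* Since $\mathbb ED_j^{q}\le C_qT^{-q}$, we have $\mathbb E(\sum D_j^2)^{q/2}\le C_qT^{-q/2}$. By Hoeffding's inequality given $D$, the $L^q$ norm of $\sum_jD_j\{v(W_j)-\int v\,dP_j\}$ is at most $C_q\|v\|_\infty T^{-1/2}$. The integrands defining $\|\cdot\|_z$ are bounded and uniformly Lipschitz in $(\lambda,\gamma)$. Apply the bound to them and their increments, and use Kolmogorov's continuity criterion with $q$ large. ∎

### A.2 Proof of Theorem 1

Define
$$\Delta f(P)=\int f''(P)[\delta_w-P,\delta_w-P]\,P(dw).$$
Step 1 expresses the bias of $f$ through $\Delta f$. Step 2 computes $\Delta\rho$.

**Step 1.** Let $f$ be as in Lemma 1. Write $D_j=e_j/e_+$, where the $e_j$ are independent standard exponentials with sum $e_+$. For fixed $W_1,\dots,W_T$, put $u(e)=f(\hat P_T)$ and $\nu_j=\delta_{W_j}-\hat P_T$. Then
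$$\partial_j^2u=e_+^{-2}\{f''[\nu_j,\nu_j]-2f'[\nu_j]\}.$$
Since $\sum_j e_j\nu_j=0$, it follows that $\sum_je_j\partial_j^2u=\Delta f(\hat P_T)/e_+$.

For $T\ge2$, two integrations by parts give
$$\mathbb E[e_j\partial_j^2u]=\mathbb E[u|_{e_j=0}]+\mathbb E[(e_j-2)u].$$
Sum over $j$. The variable $e_+$ is independent of $\hat P_T$, with $\mathbb Ee_+=T$ and $\mathbb Ee_+^{-1}=1/(T-1)$. Hence
$$\frac{\mathbb E\Delta f(\hat P_T)}{T-1}=T\,\mathbb Ef(\hat P_{T-1})-T\,\mathbb Ef(\hat P_T).$$
By Lemmas 1 and 2, $\mathbb Ef(\hat P_T)\to f(P_{0,z})$. Telescoping yields
$$\mathbb Ef(\hat P_T)-f(P_{0,z})=\sum_{t>T}\frac{\mathbb E\Delta f(\hat P_t)}{t(t-1)}.\tag{4}$$
In particular, the bias is always $O(1/T)$.

**Step 2.** Work in the neighborhood where $r=\rho$, and put $y(w)=g/(1+\lambda_*^\top g)$. The first-order condition is $\int y\,dP=0$, and $-F_{\lambda\lambda}=H:=\int yy^\top dP$. The envelope theorem gives $\rho'[\nu]=\int\log(1+\lambda_*^\top g)\,d\nu$. Differentiating again,
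$$\rho''[\nu,\nu]=\Big(\int y\,d\nu\Big)^\top H^{-1}\Big(\int y\,d\nu\Big).$$
For $\nu=\delta_w-P$, the integral equals $y(w)$. Therefore
$$\Delta\rho=\int y^\top H^{-1}y\,dP=d_g.$$
This holds identically in $\gamma$, so $\Delta\partial_\gamma\rho=\partial_\gamma\Delta\rho=0$.

**Step 3.** Take $c=c_0/2$ and $\Omega_T=\{\|\hat P_T-P_{0,z}\|_z<c_0\}$. Lemma 2 gives $\Pr(\Omega_T^c)=O(T^{-k})$. As $\Delta f$ is bounded, $\mathbb E\Delta r(\hat P_t)=d_g+O(t^{-k})$ and $\mathbb E\Delta\partial_\gamma r(\hat P_t)=O(t^{-k})$. Insert these in (4) and use $\sum_{t>T}1/\{t(t-1)\}=1/T$. This proves both expansions for $r$ without the indicator. Since $r$ and $\partial_\gamma r$ are bounded and agree with $\rho$ and $\partial_\gamma\rho$ on $\Omega_T$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Put $T=nh^d$, which grows as a power of $n$. With probability tending to one, every cell count satisfies $T_G\asymp T$. Condition on such a design. Write $P_i=P_{0,z_i}$, and let $G(i)$ be the cell containing $z_i$. Let $\hat P_G=\sum_{j\in G}D_j\delta_{W_j}$, where $D_j=e_j/\sum_{l\in G}e_l$. Within a cell $\|P_i-P_j\|_{TV}\le Ch^{\bar s}$, and the choice of $\theta$ gives $h^{2\bar s}=o(n^{-1/2})$.

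**Lemma 3.** *Let $f_i=f_{z_i}$ be as in Lemma 1, at a value of $\gamma$ that may depend on the design. Put $\phi_i(w)=f_i'(P_i)[\delta_w-P_i]$. Suppose that the bias (4) of $f_i$, for $T_{G(i)}$ i.i.d. draws from $P_i$, is $o(n^{-1/2})$ uniformly in $i$. Then*
$$\frac1n\sum_i\{f_i(\hat P_{G(i)})-f_i(P_i)\}=\frac1n\sum_ie_i\phi_i(W_i)+o_P(n^{-1/2}).$$

*Proof.* I bound the mean and the variance of the difference between the two averages.

**Step 1.** The right-hand average has mean zero. For $i\in G$, let $H_i(t)$ be the mean of $f_i(\hat P_G)$ when the $W_j$, $j\in G$, are independent with laws $P_i+t(P_j-P_i)$. By hypothesis, $H_i(0)=f_i(P_i)+o(n^{-1/2})$. A mixed second difference of $f_i(\hat P_G)$ in $(W_j,W_l)$ is at most $CD_jD_l$. Therefore
$$|H_i''(t)|\le Ch^{2\bar s}\sum_{j\ne l}\mathbb ED_jD_l\le Ch^{2\bar s}.$$

By exchangeability at $t=0$,
$$H_i'(0)=\frac1{T_G}\sum_{j\in G}\int\zeta_i\,d(P_j-P_i),\qquad \zeta_i(w)=T_G\,\mathbb E[f_i(\hat P^w)-f_i(\hat P^{w_0})].$$
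Here $w_0$ is fixed, and $\hat P^w$ is the bootstrap measure with first atom $w$ and the other atoms i.i.d. from $P_i$. The difference inside the expectation is $D_1$ times an average of $f_i'[\delta_w-\delta_{w_0}]$ along a segment. Couple the other atoms under $P_i$ and $P_j$ so that each differs with probability at most $Ch^{\bar s}$. Lemma 1 and $T_G\mathbb ED_1=1$ then give $\|\zeta_i-\zeta_j\|_\infty\le Ch^{\bar s}$. Symmetrizing,
$$\sum_{i\in G}H_i'(0)=-\frac1{2T_G}\sum_{i,j\in G}\int(\zeta_i-\zeta_j)\,d(P_i-P_j)=O(Th^{2\bar s}).$$
Summing $H_i(1)-f_i(P_i)$ over $i$ shows that the mean is $o(n^{-1/2})$.

**Step 2.** The cells contribute independently. The contribution of $G$ is $(R_1+R_2+R_3)/n$, where
$$R_1=\sum_{i\in G}\Big\{f_i(\hat P_G)-f_i(P_i)-\int\phi_i\,d\hat P_G\Big\},$$
$$R_2=\sum_{j\in G}D_j\sum_{i\in G}(\phi_i-\phi_j)(W_j),\qquad R_3=\sum_{j\in G}(T_GD_j-e_j)\phi_j(W_j).$$
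Taylor's theorem and Lemmas 1 and 2 give $\mathbb ER_1^2\le CT^2(T^{-2}+h^{4\bar s})$.

The inner sums in $R_2$ are independent and bounded by $CTh^{\bar s}$. Also $\mathbb E\sum D_j^2\le2/T_G$, and $\operatorname{Var}(\sum D_jx_j)\le\max_j x_j^2/T_G$ for constants $x_j$. Hence $\operatorname{Var}R_2\le CTh^{2\bar s}$.

Finally, $T_GD_j-e_j=T_GD_j(1-\bar e_G)$, where the cell mean $\bar e_G$ is independent of $D$. The $\phi_j(W_j)$ are centered, so $\mathbb ER_3^2\le C$.

There are $n/T$ cells, so the total variance is at most $Cn^{-1}(T^{-1}+Th^{4\bar s}+h^{2\bar s})=o(1/n)$. ∎

*Proof of Theorem 2.* The proof has four steps. The first establishes contraction, and the others treat the three parts.

**Step 1.** By conjugacy, a posterior draw is $P_G=(1-B_G)\hat P_G+B_G\tilde P_G$, where $B_G\sim\mathrm{Beta}(1/n,T_G)$ and $\tilde P_G$ is a random law. Since $\sum_GT_G\mathbb EB_G\le1/T$, replacing $\hat P_G$ by $P_G$ changes the average in Lemma 3 by $o_P(1/n)$. Lemma 2 and a union bound with $q$ large give
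$$\max_i\|P_{G(i)}-P_i\|_{z_i}=o_P(1).\tag{5}$$
Under Assumption 3, Lemma 2 also gives $\|m(\cdot,\gamma_0)\|_n=O_P(T^{-1/2}+h^{\bar s})$. This proves the contraction claim. By (5) and the uniform law of large numbers for Lipschitz parametric classes,
$$\|m(\cdot,\gamma)\|_n^2\ge|\gamma-\gamma_0|^2/L-o_P(1)\quad\text{uniformly on }\Gamma.\tag{6}$$

**Step 2.** Take $\lambda=m/(2L^2)$ in the definition of $\rho$, and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives $\rho\ge|m|^2/(4L^2)$. Also $Q_n(\gamma_0)=o_P(1)$. By Lemma 1, the Hessian of $Q_n$ near $\gamma_0$ is $V_0+O(|\gamma-\gamma_0|)+o_P(1)$, and Assumptions 2 and 3 give $V_0\succeq cI$. With (6), it follows that with probability tending to one the minimizer exists and is unique, and
$$\gamma_n-\gamma_0=-\{V_0+o_P(1)\}^{-1}\nabla Q_n(\gamma_0).$$

Apply Lemma 3 to $\partial_\gamma r$ at $\gamma_0$. Its bias is $O(T^{-k})$ for every $k$, by the proof of Theorem 1. At the truth, $\lambda_*=0$ and $\partial_\gamma\lambda_*=\Sigma_0^{-1}M_0$. Thus $f_i(P_i)=0$ and $\phi_i=M_0^\top\Sigma_0^{-1}g$. Consequently,
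$$\sqrt n(\gamma_n-\hat\gamma_n)=\frac1{\sqrt n}\sum_i(e_i-1)\chi(W_i,z_i)+o_P(1).\tag{7}$$
The function $\chi$ is bounded, and its empirical second moment is $V_0^{-1}+o_P(1)$. Lindeberg's theorem given the data, applied along any sequence of pairs, proves part 1.

**Step 3.** By (5), with probability tending to one the eigenvalues of $\Sigma(z_i,\tilde\gamma)$ are bounded above and away from zero. Hence (6) gives $\sup_{\tilde\gamma}|q_n(\tilde\gamma)-\gamma_0|=o_P(1)$. The criterion defining $q_n$ has Hessian at least $cI$ on a small fixed ball around $\gamma_0$. Its mixed derivative in $(\gamma,\tilde\gamma)$ at the minimizer is $O(\max_i|m(z_i,q_n(\tilde\gamma))|)=o_P(1)$. By the implicit function theorem, $q_n$ is a contraction of $\Gamma$ with probability tending to one.

Its fixed point solves $n^{-1}\sum_iM^\top\Sigma^{-1}m=0$, and the Jacobian of this equation is $V_0+o_P(1)$ on shrinking neighborhoods of $\gamma_0$. When $\theta<1/(2d)$, the bias (4) is $O(1/T)=o(n^{-1/2})$. Lemma 3 gives (7) again, which proves part 2.

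**Step 4.** Under Assumption 4, (5) and Lemma 1 show that $Q_n-Q_0$ and its first two derivatives are uniformly $o_P(1)$. This holds both at the posterior draw and at $P_0$. Since $\nabla^2Q_0(\gamma_0)\succeq2I/L$, both $\gamma_n$ and $\gamma_n^*$ are unique with probability tending to one, and both are within $o_P(1)$ of $\gamma_0$.

Apply Lemma 3 to $\partial_\gamma r$ at $\gamma_n^*$, which depends only on the design. There $\sum_if_i(P_i)=0$. The functions $\phi_i-\phi(\cdot,z_i)$ are centered given the design and uniformly $o_P(1)$, so their contribution is $o_P(n^{-1/2})$. This gives (7) with the center and influence function of part 3, and Lindeberg's theorem concludes. ∎

## Appendix B. Proofs for Section 4

Throughout, the models are those in (2). For a posterior draw, put $X_i=P_{z_i}(A)$. Subscripts $i$ denote evaluation at $z_i$, so $m(z_i,0)=X_i-\mu_i$. Stochastic bounds are uniform in $A$ and over $C^s$-bounded sets of $a$ and $\mu$. They therefore remain true when these are drawn at random before the data.

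Call $\psi:\mathbb R^2\to\mathbb R$ *regular* if its derivatives of every positive order are bounded, $\psi(t,t)=0$, and both $\partial_1\psi$ and $-\partial_2\psi$ lie in $[1/2,3/2]$. Both theorems reduce to the statement
$$S(a):=\frac1n\sum_ia_i\,\psi(X_i,\mu_i)=O_P(n^{-1/2})\tag{8}$$
for a regular $\psi$. Since $S$ is linear in $a$ and the posterior does not depend on $a$, the restriction $a\ge1/2$ can be dropped from (8).

### B.1 Technical Lemmas

The first construction fixes $A$ with volume $1/2$. Divide $[0,1]^d$ into cubes of side $h$, with $T=nh^d$ growing as a power of $n$. Let $\varphi_G$ be rescaled copies of a nonzero smooth bump $0\le\varphi\le1$ supported inside the unit cube. With independent fair signs $\omega_G$, set
$$b=\sum_G\omega_G\varphi_G,\qquad\mu=\tfrac12+\epsilon b,\qquad\epsilon\le\epsilon_0h^s.$$
Then $\mu$ and $h^sb$ are bounded in $C^s$, and $\|b\|_n^2\to\int\varphi^2>0$ in probability.

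**Lemma 4.** *For every $v\in\mathbb R^n$ computed from the data and the draw,*
$$\Big|\frac1n\sum_ib_iv_i\Big|\le O_P\big(\sqrt T(\epsilon+n^{-1/2})\big)\|v\|_n.\tag{9}$$
*If $s\le d/2$, no posterior satisfies $\|X-\mu\|_n=o_P(n^{-1/4})$ uniformly.*

*Proof.* Given the data and the draw, the signs are independent. Denote their conditional means by $\bar\omega_G$. Let $p_\pm$ be the two likelihoods of the outcomes in $G$. Given the design,
$$\mathbb E\bar\omega_G^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le CT_G\epsilon^2.$$
By Cauchy–Schwarz, the conditional mean of $n^{-1}\sum b_iv_i$ is at most $\|v\|_n(n^{-1}\sum_GT_G\bar\omega_G^2)^{1/2}$ in absolute value. Its conditional variance is at most $\|v\|_n^2\max_GT_G/n$. This proves (9).

Suppose the stated rate holds and $s\le d/2$. Take $h\asymp n^{-1/(2d)}$ and $\epsilon=c_nn^{-1/4}$, where $c_n\to0$ so slowly that $\|X-\mu\|_n=o_P(\epsilon)$. Then $\epsilon\le\epsilon_0h^s$ eventually. For $v=X-1/2$, the left side of (9) is $\epsilon\int\varphi^2+o_P(\epsilon)$, while the right side is $o_P(\epsilon)$. This is a contradiction. ∎

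The second construction randomizes $A$. Divide $\mathcal W$ into $n^3$ congruent slabs $I_l$. Draw fair labels $Y_l\in\{0,1\}$, and let $A$ be the union of the slabs labeled one. Condition on its volume lying in $[1/3,2/3]$.

Compare this with an *ideal experiment*:

1. Draw the $z_j$ and $W_j$ uniformly, conditional on the $W_j$ occupying distinct slabs.
2. Draw $P$ from the posterior. Let $\mathcal F$ be generated by the data and $P$.
3. Draw the labels independently. The slab containing $W_j$ has success probability $\mu_j$, and every other slab has success probability $1/2$.

In the ideal experiment $|A|=1/2+O_P(n^{-3/2})$. The likelihood ratio of the actual experiment to the ideal one is
$$(1+o(1))\prod_{j}(2|A|)^{-1_A(W_j)}(2-2|A|)^{-1_{A^c}(W_j)}=1+o_P(1).$$
The experiments are thus within $o(1)$ in total variation, uniformly in $\mu$, and I work in the ideal one. There, the law of $\mathcal F$ does not depend on $\mu$, and
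$$X_i=\sum_l\pi_{il}Y_l,\qquad\pi_{il}=P_{z_i}(I_l)\ge0,\qquad\sum_l\pi_{il}=1.$$
Renumber the slabs so that $W_j\in I_j$ for $j\le n$, and put
$$\Lambda_n=\frac1n\sum_{i,j\le n}\pi_{ij}|z_i-z_j|^2.$$

**Lemma 5.**

1. *If (8) holds for a regular $\psi$, then $\Lambda_n=O_P(n^{-1/2+\eta})$ for every $\eta>0$. If $\psi(x,t)=x-t$, then $\Lambda_n=O_P(n^{-1/2})$.*
2. *If $\|X-\mu\|_n=o_P(n^{-\kappa})$ with $\kappa>0$, then $n^{2(1-2\kappa)/d}\Lambda_n\to\infty$ in probability.*

*Proof.* Steps 1 and 2 prove the first part. Step 3 proves the second.

**Step 1.** Put $c_l=\sum_i\pi_{il}$ and $\sigma^2=\sum_lc_l^2$. Take $a\equiv1$ and $\mu\equiv1/2$, and condition on $\mathcal F$. Changing $Y_l$ from zero to one raises $nS$ by an amount in $[c_l/2,3c_l/2]$. Bessel's inequality gives $\operatorname{Var}(nS\mid\mathcal F)\ge\sigma^2/16$. The bounded differences inequality bounds the fourth central moment by $C\sigma^4$. The Paley–Zygmund inequality, applied to the difference of two independent copies, then gives
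$$\Pr(|nS|\ge\sigma/8\mid\mathcal F)\ge c.$$
Hence (8) implies $\sigma^2=O_P(n)$.

For any bounded $a$ and any admissible $\mu$, the Efron–Stein inequality now gives $\operatorname{Var}(S\mid\mathcal F)\le C\sigma^2/n^2=O_P(1/n)$. So (8) also implies $\mathbb E[S\mid\mathcal F]=O_P(n^{-1/2})$.

**Step 2.** Fix polynomials $a$ and $u$ with $|u|\le1$ on $[0,1]^d$. Let $\Phi(\epsilon)=\mathbb E[S(a)\mid\mathcal F]$ under $\mu=1/2+\epsilon u$. Differentiation in $\epsilon$ either acts on the second argument of $\psi$ or applies $\sum_ju_j\nabla_j$, where $\nabla_j$ is the difference between $Y_j=1$ and $Y_j=0$. For $\psi$ or any of its derivatives, a $k$-fold difference at $X_i$ is at most $C\pi_{ij_1}\cdots\pi_{ij_k}$. As the weights sum to one, every derivative of $\Phi$ is bounded by a nonrandom constant.

Polynomial interpolation at $0,\delta,\dots,k\delta$ gives
$$|\Phi'(0)|\le C_k\Big(\delta^{-1}\max_{0\le t\le k}|\Phi(t\delta)|+\delta^k\Big),$$
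where $t$ ranges over integers. Taking $\delta=n^{-\eta}$ and $k\ge1/(2\eta)$ yields $\Phi'(0)=O_P(n^{-1/2+\eta})$. If $\psi=x-t$, then $\Phi$ is affine, and evaluating it at $0$ and $\epsilon_0$ gives $\Phi'(0)=O_P(n^{-1/2})$.

Explicitly,
$$\Phi'(0)=B(a,u):=\frac1n\sum_{i,j\le n}a_i\beta_{ij}u_j+\frac1n\sum_ia_iu_i\,\mathbb E[\partial_2\psi(X_i,\tfrac12)\mid\mathcal F],$$
where $\beta_{ij}=\mathbb E[\nabla_j\psi(X_i,\frac12)\mid\mathcal F]\ge\pi_{ij}/2$ and expectations are under $\mu\equiv1/2$. For a coordinate function $x$ on $[0,1]^d$, the second sum cancels in
$$B(x^2,1)-2B(x,x)+B(1,x^2)=\frac1n\sum_{i,j\le n}\beta_{ij}(x_i-x_j)^2.$$
Summing over coordinates proves part 1.

**Step 3.** Let $N_n=n^{-1}\sum_{i,l}\pi_{il}^2$. Under $\mu\equiv1/2$ and given $\mathcal F$, the vector $X-1/2$ is a Rademacher sum. Its norm $\|\cdot\|_n$ has second moment $N_n/4$ and fourth moment at most $3(N_n/4)^2$. Paley–Zygmund gives $N_n=o_P(n^{-2\kappa})$.

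Under $\mu\equiv1/2+\epsilon_0$,
$$\mathbb E[X_i\mid\mathcal F]-\mu_i=-\epsilon_0\Big(1-\sum_{j\le n}\pi_{ij}\Big),$$
and the average conditional variance of the $X_i$ is at most $N_n/4$. Contraction therefore forces $n^{-1}\sum_{i,j\le n}\pi_{ij}\to1$ in probability.

Fix $K$ and put $h=Kn^{-(1-2\kappa)/d}$. The number of pairs $(i,j)$ with $|z_i-z_j|\le h$ is $O_P(n+n^2h^d)=O_P(n^{1+2\kappa})$. By Cauchy–Schwarz, these pairs contribute at most $\{N_nO_P(n^{2\kappa})\}^{1/2}=o_P(1)$ to $n^{-1}\sum\pi_{ij}$. Hence $\Lambda_n\ge h^2(1-o_P(1))$. Since $K$ is arbitrary, part 2 follows. ∎

### B.2 Proof of Theorem 3

Step 1 shows that the $o(n^{-1/4})$ rate is necessary. Step 2 applies the lemmas.

**Step 1.** Put $m_i=X_i-\mu_i$ and $\Sigma_i=\Sigma(z_i,0)$. Since $1/3\le|U|\le1$, we have $\Sigma_i\in[1/9,1]$ for every draw. Also $\Sigma(z_i,\gamma)=\Sigma_i+O(|\gamma|)$. Define
$$\tilde S=\frac1n\sum_i\frac{a_im_i}{\Sigma_i},\qquad J=\frac1n\sum_i\frac{m_i^2}{\Sigma_i},\qquad V_n^\tau=\frac1n\sum_i\frac{(a_i+\tau m_i)^2}{\Sigma_i}.$$
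Let $\gamma_n^\tau$ be the iterated estimand in model $\tau$, computed from the same draw. Validity gives $\gamma_n^\tau=O_P(n^{-1/2})$. By continuity, a limit of the iteration near zero satisfies the first-order condition, which reads
$$\tilde S+\tau J-\gamma_n^\tau V_n^\tau=O\big(|\gamma_n^\tau|\,\|m\|_n+|\gamma_n^\tau|^2\big).$$
Using both values of $\tau$ shows that $\tilde S$ and $J$ are $O_P(n^{-1/2})$.

Put $v=\mu(1-\mu)$. Then $\Sigma_i=v_i+O(|m_i|)$, so $V_n^\tau=V_0+o_P(1)$ with $V_0=\mathbb E[a^2/v]$. Neither $V_0$ nor $\hat\gamma_n$ depends on $\tau$. Therefore $\xi_\tau=\sqrt n(\gamma_n^\tau-\hat\gamma_n)$ satisfies
$$\xi_{1/2}=\xi_0+\frac{\sqrt nJ}{2V_0}+o_P(1).$$
By validity, the laws of $\xi_0$ and $\xi_{1/2}$ both approach $\mathcal N(0,V_0^{-1})$. Hence
$$\mathbb E\Big[\arctan\Big(\xi_0+\frac{\sqrt nJ}{2V_0}\Big)-\arctan\xi_0\Big]\to0.$$
The integrand is nonnegative and $\xi_0$ is tight, so $\sqrt nJ=o_P(1)$. Thus $\|X-\mu\|_n=o_P(n^{-1/4})$.

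**Step 2.** Lemma 4 now gives $s>d/2$. Next, $\tilde S$ is linear in $a$, so it is $O_P(n^{-1/2})$ over all $C^s$-bounded $a$. Replace $a$ by $va$ and use $v_i/\Sigma_i=1+O(|m_i|)$. This gives (8) with $\psi=x-t$. By Lemma 5, $\Lambda_n=O_P(n^{-1/2})$ and $n^{1/d}\Lambda_n\to\infty$ in probability. Hence $d<2$. ∎

### B.3 Proof of Theorem 4

**Step 1.** Scale $\psi$ so that $\partial_1\psi(\frac12,\frac12)=1$. Then $\psi(x,t)-(x-t)$ and its gradient vanish at $(\frac12,\frac12)$. Multiply this difference by a smooth cutoff of sufficiently small radius, and add back $x-t$. The result is regular and agrees with $\psi$ near $(\frac12,\frac12)$.

Take $\epsilon_0$ small. By contraction and root-$n$ consistency, all arguments in (3) lie in the region of agreement with probability tending to one. Since $\psi$ is Lipschitz, (3) implies (8).

**Step 2.** Lemma 5 gives $2(1-2\kappa)/d\ge1/2-\eta$ for every $\eta>0$. Thus $\kappa\le1/2-d/8$, which proves the theorem for $s\ge1$.

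**Step 3.** Let $s\le1$. If $d=2s$, Lemma 4 gives $\kappa<1/4$, as required. If $d>2s$, suppose that $\kappa>1/2-d/(8s)$. Then there is $\theta$ with
$$\max\Big\{\frac{1-2\kappa}d,\frac1{2s+d}\Big\}<\theta<\min\Big\{\frac1{4s},\frac1d\Big\}.$$
Use the first construction with $h\asymp n^{-\theta}$, $\epsilon=\epsilon_0h^s$ and $a=h^sb$. These choices give $(n^{-\kappa}+\epsilon)\sqrt T\to0$ and $h^{2s}\gg n^{-1/2}$.

Put $v_i=\psi(X_i,\frac12)$, so that $\|v\|_n=O_P(n^{-\kappa}+\epsilon)$. Since $\partial_2\psi\le-1/2$,
$$h^{-s}S(a)\le\frac1n\sum_ib_iv_i-\frac\epsilon2\|b\|_n^2.$$
By (9), the first term on the right is $o_P(\epsilon)$. Hence $S(a)\le-ch^{2s}$ with probability tending to one, which contradicts (8). ∎

### B.4 Proof of Corollary 1

The condition $d<2\bar s$ is equivalent to $d=1$ and $s>1/2$, so part 1 follows from Theorems 2 and 3. The KL estimand is smooth and local, with $\psi=(x-t)/\{t(1-t)\}$, and validity implies root-$n$ consistency. Part 2 and the upper bound in part 3 therefore follow from Theorems 2 and 4. Finally, let $\theta\downarrow1/(4\bar s)$ in Theorem 2. The attainable exponent tends to $\min\{\frac12-\frac d{8\bar s},\frac14\}$, which equals $\frac12-\frac d{8\bar s}$ when $d\ge2\bar s$. ∎
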